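# Resampled Uniform Diffusion: Inconsistency and a Window for the Number of Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The resampled samplers ReAUDM and MUDM of Gourevitch et al. reproduce the joint law of uniform diffusion when each step draws from the joint denoising posterior. A network supplies only the one-token marginals of this posterior. We study what the samplers generate when those marginals are exact. Unlike the standard masked and uniform samplers, they are inconsistent: as the grid is refined, their output converges to a limit that differs from the data law for almost every data law. We then find the range in which they can be trusted. For length $L$, vocabulary size $K$ and $n$ equal steps, the KL error is $O(L\log K\,(1/n+n/K^2))$. Conversely, for long sequences and fine grids, one explicit full-support law drives the total variation error to one whenever $L(1/n+n/K^2)\to\infty$. Up to a factor $\log K$, the samplers are therefore reliable exactly when $L\ll n\ll K^2/L$. If $K\ll L$, they fail on every fine grid. For MUDM, resampling only a fraction of the positions keeps the exact joint-law property and restores the rate $1/n$.

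## 1 Introduction

A discrete diffusion sampler replaces the denoising posterior by the product of its marginals. For Masked Diffusion Models (MDM) and Uniform Diffusion Models (UDM) [1, 2], the resulting error disappears as the grid is refined, because two tokens then rarely change in the same step.

Gourevitch et al. [3] connect the two families through auxiliary variables that mark some tokens as clean. These variables are absorbing states in ReAUDM and transition times in MUDM. They prove that redrawing the variables after every step gives exactly the UDM trajectory law, provided the clean sequence is drawn from its joint posterior. The practical sampler draws its tokens independently. We ask what this sampler generates when the network is perfect, and whether more steps help.

The usual argument does not apply. At intermediate noise levels, resampling changes the status of about $L/K$ tokens per step, however short the step is. Refining the grid therefore repeats a parallel update without making it smaller.

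**Contributions.** We first identify the limit of many steps. It is a uniform diffusion with a modified denoiser, and its output is wrong for almost every data law, already with two tokens (Proposition 1).

We then give upper and lower bounds that locate the worst-case window $L\ll n\ll K^2/L$ up to a factor $\log K$ (Propositions 2 and 3). The lower bound concerns the final output and allows arbitrarily many steps, so it accounts for every error that remasking might later correct. The upper bound also covers a modification of MUDM that is consistent and uses the same network at the same cost.

**Notation.** The vocabulary is $\mathsf V=\{1,\dots,K\}$ with $K\ge2$. The data law on $\mathsf V^L$ is $p$, and the output law of the sampler is $\hat p$. Superscripts index tokens. The total correlation of a random vector is $\mathrm{TC}(Y)=\sum_\ell H(Y^\ell)-H(Y)$. For $Z\sim p$ we set
$$D(p)=\sum_\ell I(Z^\ell;Z^{-\ell})\le L\log K .$$

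## 2 Preliminaries on resampled samplers

We index time by the signal level, so generation follows a grid $0=\alpha_0<\dots<\alpha_n=1$. At step $j$ we write $a=\alpha_j$, $b=\alpha_{j+1}$ and $\Delta_j=b-a$. The *mesh* is $\max_j\Delta_j$.

**A common form.** In both samplers, the auxiliary variables affect the transitions only through flags $s\in\{0,1\}^L$. In ReAUDM, $s^\ell=1$ when the token differs from its absorbing state. In MUDM, $s^\ell=1$ when the forward process has not reached its transition time. We call such a token *pinned*. Set
$$(\kappa,\omega_a)=(1,0)\ \text{ for MUDM},\qquad (\kappa,\omega_a)=\Big(1-\frac1K,\ \frac a{1-a}\Big)\ \text{ for ReAUDM}.$$
At level $a$, a clean token $z$ produces a symbol and a flag with law
$$q_a(x,1\mid z)=\kappa a\,\mathbb 1_{x=z},\qquad q_a(x,0\mid z)=\frac{1-a}{K}\,(1+\omega_a\mathbb 1_{x=z}).\tag{1}$$
The symbol equals $z$ with probability $\theta_a=a+(1-a)/K$. Given this event, the token is pinned with probability $r_a=\kappa a/\theta_a$. We will use
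$$\frac{1-a}K\le 1-r_a=\frac{(1+\omega_a)(1-a)}{K\theta_a}\le\frac1{Ka}.\tag{2}$$

Let $d_a^\ell(\cdot\mid x,s)$ be the posterior law of $Z^\ell$ under (1), which is the optimal network output. For a pinned token it is $\delta_{x^\ell}$. For an unpinned token,
$$d_a^\ell(y\mid x,s)\propto\mu^\ell(y)\,(1+\omega_a\mathbb 1_{y=x^\ell}).\tag{3}$$
Here $\mu^\ell$ is the leave-one-out posterior of $Z^\ell$ given the other symbols and flags. It is an average of the conditionals $p(\cdot\mid z^{-\ell})$.

> **Algorithm 1 (factorized ReAUDM and MUDM).** Start from uniform $X_0$ and $S_0=0$. At step $j$, update the tokens independently as follows, and finally return $X_n$.
>
> 1. Draw $Z_j^\ell\sim d_a^\ell(\cdot\mid X_j,S_j)$.
> 2. Choose a *jump*, *stay* or *noise* move, with probabilities
> $$\gamma_J=\frac{\Delta_j}{1-a},\qquad \gamma_S=\frac{a(1-b)}{b(1-a)},\qquad \gamma_N=\frac{\Delta_j(1-b)}{b(1-a)}.$$
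> A jump writes $Z_j^\ell$, a stay keeps the symbol, and a noise move writes a uniform symbol. If $Z_j^\ell=X_j^\ell$, a noise move is cancelled with probability $a/\theta_a$.
> 3. Toss a coin with success probability $r_b$. The token is now pinned if and only if the coin succeeds and $X_{j+1}^\ell=Z_j^\ell$.

Step 2 is the UDM bridge, and step 3 is the resampling rule of [3]. The *joint version* of the algorithm draws $Z_j$ from the joint posterior in step 1. Propositions 3 and 4 of [3] state that the joint version has the UDM trajectory law. Our results concern the factorized version and hold for both samplers unless stated otherwise.

## 3 The limit of many steps

On a fine grid, the symbols change slowly while the flags change at every step. Freeze $a$ and $x$. The flags then form a Markov chain $T_{a,x}$, which moves from $s$ by pinning each token $\ell$ independently with probability $r_a\,d_a^\ell(x^\ell\mid x,s)$. Let $\nu_{a,x}$ be its stationary law, and set
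$$\bar d_a^\ell(\cdot\mid x)=\sum_s\nu_{a,x}(s)\,d_a^\ell(\cdot\mid x,s).$$
Let $G_a$ be the generator that changes $x^\ell$ to $y\ne x^\ell$ at rate
$$\frac1{Ka}-\frac{\bar d_a^\ell(x^\ell\mid x)}{K\theta_a}+\frac{\bar d_a^\ell(y\mid x)}{1-a}.\tag{4}$$
This is the reverse UDM generator with $\bar d$ in place of the denoiser. In the joint version, the flag chain is a Gibbs sampler and the same average gives the true denoiser. Factorization changes its stationary law.

> **Proposition 1.** Let $K,L\ge2$.
>
> (i) If $p$ has full support, then $\hat p\to F(p)$ as the mesh tends to zero. Here $F(p)=m_1$, where $\partial_am_a=m_aG_a$ and $m_{0+}$ is uniform.
>
> (ii) The map $F$ is real-analytic on the open simplex, and $F(p)\ne p$ outside a relatively closed set of Lebesgue measure zero.
>
> (iii) Let $L=2$ and $\eta\in(0,1/2)$. Let $p_\eta$ be proportional to $\eta$ at $(1,1)$ and to $1$ elsewhere. Then $F(p_\eta)(1,1)\ge c\,\eta^{1-c}$, where $c>0$ depends only on $K$.

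The proof is in Appendix B. By part (iii), the limiting sampler can inflate the probability of a rare pattern by an unbounded factor.

## 4 A window for the number of steps

### 4.1 An upper bound and partial resampling

We analyze Algorithm 1 together with a modification of MUDM. In the *persistent update*, a pinned token is left unchanged. An unpinned token makes its move without cancellation, and becomes pinned exactly when the move is a jump.

In *MUDM with resampling rate $\rho$*, each token independently uses steps 2 and 3 with probability $\rho$, and the persistent update otherwise. The rate $\rho=1$ gives Algorithm 1. With $\rho=0$, the pinned tokens follow the ordinary MDM sampler.

> **Proposition 2.** Consider MUDM with any $\rho\in[0,1]$, or ReAUDM with $\rho=1$. The joint version has the UDM trajectory law. On the grid $\alpha_j=j/n$, the factorized version satisfies, for every $p$,
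> $$\mathrm{KL}(p\,\|\,\hat p)\le\frac{3D(p)}n\Big(1+\frac{4\rho n}K\Big)^2 .$$
> The same bound holds between the two laws of the trajectory $(X_0,\dots,X_n)$.

The proof, in Appendix C, shows that one step costs no more than an MDM step of length $1/n+4\rho/K$. For $\rho=1$, the bound is smallest when $n$ is of order $K$. For MUDM, the choice $\rho=\min(1,K/n)$ gives $\mathrm{KL}(p\|\hat p)\le75D(p)/n$ for every $n$.

### 4.2 Failure outside the window

Split $\mathsf V$ into sets $A$ and $B$ with $|A|=\lfloor K/2\rfloor$, and let $m=\lfloor L/4\rfloor$. Under $p_{\rm good}$, the sequence consists of the following independent units:

- $m$ *trigger pairs*, each uniform on $\mathsf V^2\setminus A^2$;
- $m$ *storage tokens*, each uniform on $B$;
- $m$ *record tokens*, each with law $\frac12\mathrm{Unif}(B)+\frac12\mathrm{Unif}(\mathsf V)$.

Any remaining tokens are independent and uniform. The data law is
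$$p^\star=(1-2^{-L})\,p_{\rm good}+2^{-L}\,\mathrm{Unif}(\mathsf V^L).$$

A parallel update occasionally pins both tokens of a trigger pair in $A$. The exact denoiser then infers that the sequence comes from the uniform component. This allows storage tokens to be pinned in $A$, and each of them supports the same inference after the pair is released. The record tokens carry the effect to the output.

> **Proposition 3.** There is an absolute constant $C_0$, and for each $\beta\in(0,1/8]$ a constant $c=c(\beta)>0$, such that the following holds. For all $K\ge2$, $L\ge4$ and every grid of mesh at most $\beta/2$, Algorithm 1 satisfies
> $$\mathrm{TV}(p^\star,\hat p)\ge1-C_0\beta-c^{-1}\big(e^{-c\Gamma}+K^2e^{-cL}\big),\qquad \Gamma=L\sum_{j:\ \beta\le\alpha_j<2\beta}\Big(\Delta_j+\frac1K\Big)^2 .$$

The proof is in Appendix D. The law $p^\star$ does not depend on the grid.

> **Corollary 4.** Consider Algorithm 1 along a sequence of instances with $L/\log K\to\infty$ and mesh tending to zero.
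>
> (i) On uniform grids, let $R=L(1/n+n/K^2)$. Then $\sup_p\mathrm{TV}(p,\hat p)$ tends to $0$ if $R\log K\to0$, and to $1$ if $R\to\infty$.
>
> (ii) If $L/K\to\infty$, then $\mathrm{TV}(p^\star,\hat p)\to1$ whatever the grids are.

*Proof.* Proposition 2 gives $\mathrm{KL}(p\|\hat p)\le96R\log K$, and Pinsker's inequality gives the first claim. Now suppose the mesh is at most $\beta/2$. On a uniform grid, $\Gamma\ge\beta R/2$. On any grid, $(\Delta_j+1/K)^2\ge4\Delta_j/K$ gives $\Gamma\ge2\beta L/K$. Apply Proposition 3 and then let $\beta\to0$. ∎

For the OpenWebText setting of [3], $L\approx10^3$ and $K^2/L\approx2.5\times10^6$, so the upper edge lies far beyond the step counts used there. For Sudoku, and for long sequences over small alphabets, $K^2/L$ is smaller than $L$.

## 5 Related Works

**Bias of remasking.** Remasking samplers such as ReMDM [4] revise earlier predictions. Zhang et al. [5] show, under an assumption on residual support violations, that finitely many remasking steps cannot guarantee a vanishing reverse KL. Webb et al. [6] prove lower bounds for one parallel step, and note that they derive no quantitative gap in the output law for samplers that rewrite tokens. Closest to our work, Lou et al. [7] treat remasking at a fixed noise level as MCMC and bound from above the discrepancy between one parallel and one sequential sweep. For the samplers of [3], our results give lower bounds on the final law that persist as $n\to\infty$, together with a nearly matching upper bound.

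**Factorization error.** For MDM, the bound of order $D(p)/n$ and the entropy-profile formula for one step are known [8, 9, 10]. We rederive the form we need. Our reduction to that formula uses the comparison of a channel with an erasure channel, following Polyanskiy and Wu [11]. Dmitriev et al. [12] prove guarantees for uniform and remasking diffusion. Their sampler discretizes a continuous-time chain, whereas the flag updates of Algorithm 1 do not shrink with the step.

**Parallel Gibbs sampling and averaging.** It is well known that parallel Gibbs updates can change the stationary law [13, 14]. The joint version of the flag chain is a variant of the field dynamics of Chen et al. [15]. The proof of Proposition 1(i) uses standard two-time-scale averaging [16], with additional estimates at the two singular endpoints.

## 6 Conclusion

Resampling preserves the UDM law under the joint posterior, but it makes the factorized sampler inconsistent. In the worst case, the vocabulary size limits the number of useful steps. For MUDM, scaling the resampling rate with the step size removes this limit.

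**Limitations and future work.** The two sides of Corollary 4(i) differ by a factor $\log K$. Proposition 3 is a worst-case statement for fine grids, with unoptimized constants. It does not predict the size of the bias on natural data, and we ran no experiments. In particular, it is compatible with the improved Sudoku solve rate reported in [3]. We prove the rate for partial resampling only for MUDM, and an analogous rate for ReAUDM remains open.

## Appendix Outline

Appendix A gives estimates for a single token that hold on every grid. Appendices B, C and D prove Propositions 1, 2 and 3.

## A Estimates for one token

A *controlled token* is a single token updated by Algorithm 1, where the law $\mu$ in (3) may be any function of the past. Every token of the full sampler is a controlled token. Write $t_j=\mathbb P(Z_j=X_j)$ for $j<n$.

Fix a level $b<1$. If $\mu$ gives mass $v$ to the current symbol, an unpinned token draws that symbol with probability $d_v=v(1+\omega_b)/(1+v\omega_b)$. The map
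$$\Psi_v(t)=r_bt+(1-r_bt)\,d_v$$
is nondecreasing in $v$, and affine in $t$ with slope in $[0,1)$. By (2), its fixed point is
$$\varphi(v)=\frac{v(1+\lambda)}{1+v\lambda},\qquad\lambda=\frac{Kb}{1-b}.$$
The function $\varphi$ is increasing and concave, with $\varphi(0)=0$ and $\varphi(1/K)=\theta_b$. Also $1-\varphi(v)\le1/(1+v\lambda)$. Hence, for $\Lambda\ge1$,
$$\varphi\big(\min(1,\Lambda/K)\big)\le\Lambda\theta_b,\qquad 1-\varphi\Big(\frac1{\Lambda K}\Big)\le\Lambda(1-b)\le2\Lambda(1-\theta_b).\tag{5}$$

**Lemma 5.** Consider a controlled token and $\Lambda\ge1$.

(a) If $\mu\le\Lambda/K$ at all times, then $t_j\le\Lambda\theta_{\alpha_j}$ and $\mathbb P(S_j=1)\le\Lambda\alpha_j$. If $\alpha_i\le1/2$, the probability of a jump or a cancellation before step $i$ is at most $(\Lambda+2)\alpha_i$.

(b) If $\mu\ge1/(\Lambda K)$ at all times, then $1-t_j\le2\Lambda(1-\theta_{\alpha_j})$. If $\alpha_i\ge1/2$, the probability that the symbol changes at step $i$ or later is at most $(4\Lambda+2)(1-\alpha_i)$.

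*Proof.* Both bounds on $t_j$ hold at $j=0$. Let $t_j^+=\mathbb P(X_{j+1}=Z_j)$. By step 2, $t_j^+$ is a nondecreasing affine function of $t_j$ that maps $[0,1]$ into itself. It maps $\theta_a$ to $\theta_b$, because the bridge has the UDM marginals. So either bound for $t_j$ at level $a$ implies the same bound for $t_j^+$ at level $b$.

Next, $\mathbb P(S_{j+1}=1)=r_bt_j^+$. In case (a) this gives $t_{j+1}\le\Psi_v(t_j^+)$ with $v=\min(1,\Lambda/K)$. In case (b) it gives $t_{j+1}\ge\Psi_v(t_j^+)$ with $v=1/(\Lambda K)$. Since $\Psi_v(t_j^+)$ lies between $t_j^+$ and $\varphi(v)$, (5) completes the induction.

In case (a), $r_bt_j^+\le\Lambda b$. A cancellation has probability $t_j\gamma_Na/\theta_a\le\Lambda\Delta_j$, and $\gamma_J\le2\Delta_j$ when $a\le1/2$. In case (b), the symbol changes with probability at most
$$(1-t_j)(1-\gamma_S)+\gamma_N\le(2\Lambda+1)\Delta_j/b,$$
because $1-\gamma_S=\Delta_j/(b(1-a))$. Summing over the steps proves both claims. ∎

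## B Proof of Proposition 1

### B.1 The limiting equation

Let $p$ have full support. Up to factors that do not depend on $z$, the likelihood of a pinned token is $\mathbb 1_{x=z}$. That of an unpinned token is $1$ for MUDM and $1-a+a\mathbb 1_{x=z}$ for ReAUDM. Thus $d_a^\ell$ and $T_{a,x}$ are rational in $(a,p)$, with denominators that do not vanish for $a\in[0,1]$.

If $r_a<1$, the state $s=0$ is reachable in one step from every state. If $r_a=1$, the same is true of the all-pinned state. So $\nu_{a,x}$ is the unique solution of a nonsingular linear system, and is also rational without poles.

At $a=1$ we have $\bar d_1^\ell(\cdot\mid x)=\delta_{x^\ell}$. For MUDM this holds because all tokens are pinned in stationarity, and for ReAUDM it follows from the likelihood. The last term of (4) therefore has no pole, and
$$G_a=G^\circ/a+H_a(p).$$
Here $G^\circ$ resamples each token uniformly at rate one, and $H_a(p)$ is rational without poles for $a\in[0,1]$.

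With $U$ the uniform law, the equation for $m$ reads
$$m_a=U+\int_0^a m_uH_u(p)\,e^{\log(a/u)\,G^\circ}\,du .$$
The exponential is a stochastic matrix. The Picard series therefore converges uniformly for $a\in[0,1]$ and $p$ in a complex neighborhood of any full-support law. It follows that the solution is unique, $m_a=U+O(a)$, and $F$ is real-analytic.

### B.2 Convergence

Fix a small $\beta>0$ and consider steps inside $[\beta,1-\beta]$. Constants may depend on $p$ and $\beta$. Let $P_j$ be the law of $(X_j,S_j)$, let $\bar P_j$ be the law of $X_j$, and set
$$e_j(x,\cdot)=P_j(x,\cdot)-\bar P_j(x)\,\nu_{\alpha_j,x}.$$
The transition from $(x,s)$ is $\delta_x\otimes T_{a,x}(s,\cdot)+O(\Delta_j)$, and $\nu_{a,x}$ is Lipschitz in $a$. Hence
$$e_{j+1}(x,\cdot)=e_j(x,\cdot)\,T_{a,x}+O(\Delta_j).$$
Each $e_j(x,\cdot)$ has total mass zero, and $T_{a,x}(s,0)\ge(1-r_a)^L\ge c$. So, $k$ steps after entering the interval, $\|e_j\|_1\le2(1-c)^k+O(\text{mesh})$.

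Expanding step 2 to first order gives
$$\bar P_{j+1}=\bar P_j(I+\Delta_jG_a)+O\big(\Delta_j(\|e_j\|_1+\Delta_j)\big).$$
The errors sum to $O(\text{mesh})$. Since the flow of $G$ contracts total variation, $\bar P$ follows this flow across the interval up to an error $O(\text{mesh})$.

For the endpoints, choose $\Lambda$ so that all conditionals $p(z^\ell\mid z^{-\ell})$ lie in $[1/(\Lambda K),\Lambda/K]$. Stay moves and uncancelled noise moves preserve $U$. By Lemma 5(a), the law of $X$ on entering the interval is within $O(\beta)$ of $U$. By Lemma 5(b), it changes by $O(\beta)$ after leaving the interval. The same holds for $m$, and these constants do not depend on $\beta$. Letting the mesh and then $\beta$ tend to zero proves (i).

### B.3 Two tokens

Let $p=p_\eta$, $x^*=(1,1)$ and $a\in[1/2,1)$. Constants now depend only on $K$. Write $r=r_a\ge1/4$ and $w=1/(1+\omega_a)\le1$. Let $\nu_k$ be the probability of $k$ pinned tokens under $\nu_{a,x^*}$.

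With no token pinned, each token draws the symbol $1$ with probability
$$f_0=\frac{\eta+(K-1)w}{\eta+2(K-1)w+(K-1)^2w^2}.$$
This satisfies $f_0\ge1/(K+1)$ and $2(1-f_0)\le1+Kw$. With one token pinned, let $f_1$ be the probability that the other draws $1$. Stationarity gives
$$\nu_0\ge(1-r)(1-f_1)\nu_1,\qquad(1-r^2)\nu_2=r^2f_0^2\nu_0+r^2f_1\nu_1 .$$
The first relation implies $\nu_0+f_1\nu_1\ge(1-r)\nu_1$. The second then gives $\nu_2\ge c(\nu_0+\nu_1)$, so $\nu_2\ge c$.

We also have $w\nu_0\le C(1-a)$. For ReAUDM, $w=1-a$. For MUDM, stationarity gives $\nu_0\le(1-r)+(1-rf_0)\nu_0$, and $1-r\le C(1-a)$ by (2). Therefore
$$E_a:=\sum_{\ell=1}^2\big(1-\bar d_a^\ell(1\mid x^*)\big)\le(1+Kw)\nu_0+\nu_1\le1-c+C(1-a).$$

For $a$ near $1$ we need a second bound. Every leave-one-out posterior gives the symbol $1$ mass at least $\eta/K$. By stationarity, $t=\bar d_a^\ell(1\mid x^*)$ satisfies $t\ge\Psi_{\eta/K}(t)$ at level $a$. So $t\ge\varphi(\eta/K)$, and (5) gives $E_a\le2(1-a)/\eta$.

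By (4), the exit rate from $x^*$ is at most $C+E_a/(1-a)$. Using the first bound up to $a=1-\eta$ and the second afterwards, its integral over $[1/2,1]$ is at most $(1-c)\log(1/\eta)+C$. On $[1/4,1/2]$ all rates (4) lie between positive constants, so $m_{1/2}(x^*)\ge c$. This proves (iii).

Since $p_\eta(x^*)\le\eta$, we get $F(p_\eta)\ne p_\eta$ for small $\eta$. Appending independent uniform tokens does not affect the first two, so such an example exists for every $L\ge2$. The analytic map $F-\mathrm{id}$ is thus not identically zero on the open simplex. Its zero set is relatively closed and null, which proves (ii). ∎

## C Proof of Proposition 2

### C.1 The joint version

Draw $Z\sim p$, pin each token with probability $\kappa$, and run the forward UDM process. Each resampling event writes a uniform symbol and unpins the token. This Markov process has marginals (1). Let $Q_j$ be the law of $(Z,X_0,\dots,X_j,S_j)$, where index $i$ refers to level $\alpha_i$.

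Given $X_j$, the noisier states $X_0,\dots,X_{j-1}$ are independent of $(Z,S_j)$. So redrawing $Z$ from its posterior given $(X_j,S_j)$ preserves $Q_j$.

Given $Z$, the tokens are independent. Steps 2 and 3 draw $(X_{j+1},S_{j+1})$ from its conditional law given $(Z,X_0,\dots,X_j)$. For $\kappa=1$, Bayes' rule shows that the persistent update is the time reversal of the forward process given $Z$. It therefore draws the same pair from its conditional law given $(Z,X_0,\dots,X_j,S_j)$. Each update maps $Q_j$ to $Q_{j+1}$ token by token, and so does their mixture. The first claim follows by induction.

### C.2 Comparison with erasure

The Dobrushin coefficient of a channel is the largest total variation distance between two of its output laws. We use the following result [17, 11]: if $W\to Z\to Y$ is a Markov chain and the channel from $Z$ to $Y$ has Dobrushin coefficient at most $\chi$, then $I(W;Y)\le\chi\,I(W;Z)$.

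**Lemma 6.** Let the $Y^\ell$ be obtained from the $Z^\ell$ through independent channels with Dobrushin coefficient at most $\chi\le1$. Let $E^\ell$ independently reveal $Z^\ell$ with probability $\chi$, and be an erasure otherwise. Then $\mathrm{TC}(Y)\le\mathrm{TC}(E)$.

*Proof.* We have $\mathrm{TC}(Y)=\mathrm{TC}(Y^{-\ell})+I(Y^\ell;Y^{-\ell})$, and
$$I(Y^\ell;Y^{-\ell})\le\chi\,I(Z^\ell;Y^{-\ell})=I(E^\ell;Y^{-\ell}).$$
Replace the coordinates one at a time. ∎

### C.3 The error bound

Write $W_j=(X_j,S_j)$. The factorized transition is the product of the marginals of the joint transition. By the chain rule, the KL divergence between the two laws of $(W_0,\dots,W_n)$ is $\sum_j\mathrm{TC}(W_{j+1}\mid W_j)$, computed under the joint version. By data processing, it suffices to bound this sum.

Let $M$ consist of $S_j$ and the pinned symbols. It is a masked observation of $Z$ that reveals each token with probability $u=\kappa a$. Given $M$, the updates of pinned tokens are independent of everything else.

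For each unpinned token set $Y^\ell=(X_j^\ell,W_{j+1}^\ell)$. Restricting all vectors to the unpinned tokens,
$$\mathrm{TC}(Y\mid M)=\mathrm{TC}(X_j\mid M)+\sum_\ell H(W_{j+1}^\ell\mid X_j^\ell,M)-H(W_{j+1}\mid X_j,M)\ge\mathrm{TC}(W_{j+1}\mid W_j).$$

Given $M$, the $Y^\ell$ arise from the $Z^\ell$ through independent channels. Compare two inputs $z\ne z'$ before conditioning on $S_j^\ell=0$, an event of probability $1-u$ under both. Consider the outcomes where the token is unpinned, the move is not a jump, and both the old and the new symbol avoid $\{z,z'\}$. They have the same mass under both inputs, and their total mass is at least
$$(1-a)(\gamma_S+\gamma_N)(1-2/K)^2\ge(1-b)(1-4/K).$$
For the persistent update, all non-jump outcomes are common, with total mass $1-b$. In each case of the proposition,
$$(1-u)-(1-b)(1-4\rho/K)\le h:=\frac1n+\frac{4\rho}K .$$
So the Dobrushin coefficient is at most $\chi=\min(1,h/(1-u))$. Lemma 6 bounds the cost of the step by $\mathrm{TC}(E\mid M)$.

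Let $M_v$ be a masked observation with reveal probability $v$, and let $g(v)=\sum_\ell H(Z^\ell\mid M_v^{-\ell})$. Then $g$ is nonincreasing and $g(0)-g(1)=D(p)$. Extend it by $g(1)$ to $v>1$. Differentiating in each token's reveal probability gives $\frac d{dv}H(Z\mid M_v)=-g(v)$. With $h'=\chi(1-u)\le h$, we obtain
$$\mathrm{TC}(E\mid M)=h'g(u)-\int_u^{u+h'}g(v)\,dv\le h\,\big(g(u)-g(u+h)\big).$$
As $j$ varies, the points $u=\kappa j/n$ have spacing at least $1/(2n)$. The intervals $[u,u+h)$ therefore cover each point at most $\lceil2hn\rceil\le3hn$ times. The sum over $j$ is at most $3nh^2D(p)$, which is the stated bound. ∎

## D Proof of Proposition 3

Throughout, $c$ and $C$ are positive constants that depend only on $\beta$, and $O(\beta)$ hides an absolute constant. Let $\zeta=|A|/K\in[1/3,1/2]$.

An *alarm* is a trigger pair with both tokens pinned in $A$, or a storage token pinned in $A$. Let $N_j$ be the number of alarms at step $j$. A unit is *ready* if all its tokens are unpinned and have symbols in $A$.

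### D.1 The denoiser

Every conditional $p^\star(\cdot\mid z^{-\ell})$ is a mixture of $\mathrm{Unif}(\mathsf V)$ and $\mathrm{Unif}(B)$. Hence so is every $\mu^\ell$. We call these mixtures *admissible*. They satisfy $\mu\le2/K$ everywhere and $\mu\le1/K$ on $A$. We need three further facts.

- **(F1)** If $N_j\ge1$, then $\mu^\ell$ is uniform for every unpinned token. Indeed, an alarm has likelihood zero under $p_{\rm good}$.
- **(F2)** A record token always has $\mu^\ell\ge1/(2K)$.
- **(F3)** A trigger token with an unpinned partner has $\mu^\ell\ge(1-a)/(2K)$ on $A$.

Fact (F3) is clear under the uniform component. Under $p_{\rm good}$, (1) gives each $y\in A$ weight at least $|B|\ge K/2$, out of a total of at most $K(K+\omega_a)\le K^2/(1-a)$. The posterior $\mu^\ell$ is a mixture of these two cases.

### D.2 Many units are ready

**Lemma 7.** If $\beta\le\alpha_i\le1-\beta$, a controlled token with admissible $\mu$ satisfies
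$$\mathbb P(X_i\in A,\ S_i=0)\ge q:=\beta^2/72 .$$

*Proof.* For $j<i$ with $\alpha_j\le1/4$, let $\mathcal E_j$ be the following event: step $j$ is an uncancelled noise move that writes a symbol of $A$, and steps $j+1,\dots,i-1$ are stay moves. These events are disjoint.

By Lemma 5(a), an uncancelled noise move at step $j$ has probability $\gamma_N(1-t_ja/\theta_a)\ge\gamma_N/2$. The stay probabilities telescope, so
$$\mathbb P(\mathcal E_j)\ge\frac{\gamma_N}6\cdot\frac b{1-b}\cdot\frac{1-\alpha_i}{\alpha_i}\ge\frac{\Delta_j(1-\alpha_i)}{6\alpha_i}.$$
The relevant $\Delta_j$ sum to at least $\alpha_i/4$. Hence $\sum_j\mathbb P(\mathcal E_j)\ge\beta/24$.

It remains to show that, given $\mathcal E_j$, the token is pinned at step $i$ with probability at most $1-\beta/3$. Just after the noise move, this probability is at most $r_b/|A|$. That is at most $1/2$ if $K\ge4$, and at most $1-\beta/3$ by (2) if $K\le3$.

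Consider a later stay move, ending at level $b$. The symbol lies in $A$, where $\mu\le1/K$, and $\omega$ is nondecreasing. So the conditional pinning probability $\sigma$ becomes at most $r_b(\sigma+(1-\sigma)d_{1/K})$, with $d_{1/K}$ as in Appendix A. This nondecreasing contraction has fixed point $r_b\theta_b=\kappa b\le1-\beta$. It therefore preserves the bound $\sigma\le1-\beta/3$. ∎

**Lemma 8.** If $\beta\le\alpha_i\le1-\beta$, then with probability at least $1-2e^{-cm}$ there are at least $q^2m/2$ ready trigger pairs and at least $q^2m/2$ ready storage tokens at step $i$.

*Proof.* For a token state $w$, let $u_i(w)$ be the indicator of being ready. For $j<i$, let $u_j(w)$ be the minimum over admissible $\mu$ of the expectation of $u_{j+1}$ after one step from $w$. The minimizing choices define a controlled token, so Lemma 7 gives $\mathbb E\,u_0(X_0^\ell,0)\ge q$.

Fix one of the two kinds of units. For unit $k$, let $U_j^k$ be the product of $u_j$ over its tokens. Given the past, tokens are updated independently with admissible $\mu$. Hence $\prod_{k\le m}(1-U_j^k/2)$ is a supermartingale.

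The initial states are independent, so the number $\mathcal R$ of ready units satisfies $\mathbb E\,2^{-\mathcal R}\le(1-q^2/2)^m$. Markov's inequality gives $\mathbb P(\mathcal R<q^2m/2)\le e^{-q^2m/7}$. ∎

### D.3 Alarms appear and persist

Let $j_1$ be the first index with $\alpha_j\ge2\beta$, and $j_2$ the last index with $\alpha_j\le1-\beta$.

**Lemma 9.** For $j_1\le j\le j_2$,
$$\mathbb P(N_j=0)\le\varepsilon:=e^{-c\Gamma}+CK^2e^{-cL}.$$

*Proof.* Consider a step with $\beta\le a<b\le1-\beta$, and write $\delta_j=\Delta_j+1/K\le1$. The mesh condition gives $\gamma_S\ge4/9$, and $r_b\ge\beta/2$.

Take an unpinned token with symbol $x\in A$ and with $\mu\ge c/K$ on $A$. By (3), its denoiser satisfies $d\ge(1-a)\mu$. It therefore becomes pinned in $A$ with probability at least
$$r_b\big(\gamma_S\,d(x)+\gamma_J\,d(A)\big)\ge c\,\delta_j .$$
By (F3), a ready trigger pair becomes an alarm with probability at least $c\delta_j^2$. By (F1), if $N_j\ge1$, a ready storage token becomes an alarm with probability at least $c\delta_j$.

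A pinned token that remains pinned keeps its symbol. This happens with probability at least $r_b\gamma_S\ge c$. It fails with probability at most $1-r_b+\gamma_N(1-a/\theta_a)\le C/K$. So an alarm disappears with probability at most $\min(C/K,1-c)$.

Units are updated independently given the past $\mathcal F_j$. On the event of Lemma 8 at step $j$, and for a small constant $c_1$, we get
$$\mathbb E[2^{-N_{j+1}}\mid\mathcal F_j]\le
\begin{cases}
e^{-cm\delta_j^2}, & N_j=0,\\[2pt]
2^{-N_j}e^{CN_j/K-cm\delta_j}, & 1\le N_j\le c_1m,\\[2pt]
(1-c)^{N_j}\le e^{-cm}, & N_j>c_1m.
\end{cases}$$
Since $\delta_j\ge1/K$, we can choose $c_1$ so that the middle expression is at most $2^{-N_j}e^{-cm\delta_j^2}$. Adding the failure probability of Lemma 8 gives
$$\mathbb E\,2^{-N_{j+1}}\le e^{-cm\delta_j^2}\,\mathbb E\,2^{-N_j}+Ce^{-cm}.$$

Iterate from the first index with $\alpha_j\ge\beta$. However many steps there are, the additive terms contribute at most
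$$Ce^{-cm}\sum_{k\ge0}e^{-cmk/K^2}\le CK^2e^{-cm}.$$
Finally, $\mathbb P(N_j=0)\le\mathbb E\,2^{-N_j}$ and $m\ge L/7$. ∎

### D.4 The record tokens end as noise

Couple each record token with an *ideal token* $(\tilde X,\tilde S)$, a controlled token whose $\mu$ is always uniform. The two share their initial state, moves, noise symbols, cancellation coins and pinning coins. When their states agree and $N_j\ge1$, take $\tilde Z_j=Z_j$, which (F1) permits. Otherwise draw $\tilde Z_j$ independently.

The ideal tokens are mutually independent, and their final symbols are uniform by symmetry. We claim that
$$\mathbb P(X_n^\ell\ne\tilde X_n^\ell)\le O(\beta)+C\varepsilon.\tag{6}$$

*Before $j_1$.* The symbols can separate only through a jump or a cancellation. By Lemma 5(a), the two states at $j_1$ are equal and unpinned, except with probability $O(\beta)$.

*From $j_1$ to $j_2$.* Call a step a *failure* if its move is not a stay, and either the flags differ or $N_j=0$. Starting from equal states, the symbols agree until the first failure. Let $e_j$ be the probability that the states agree at $j_1$, no failure occurs before step $j$, and the flags differ at step $j$.

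Differing flags are reunited whenever the shared pinning coin fails, which has probability at least $\beta/K$ by (2). Without a failure, equal flags can separate only if $N_j=0$, both tokens are unpinned, and one of them draws its current symbol. Given the past, this draw has probability at most $C/K$ by (3). Lemma 9 therefore gives
$$e_{j+1}\le(1-\beta/K)\,e_j+C\varepsilon/K,\qquad e_{j_1}=0.$$
Hence $e_j\le C\varepsilon$ for all $j$. Since $1-\gamma_S\le C\Delta_j$, the probability of agreement at $j_1$ followed by a failure is at most $\sum_j(e_j+\varepsilon)\,C\Delta_j\le C\varepsilon$.

*After $j_2$.* By (F2) and Lemma 5(b), each of the two symbols changes with probability $O(\beta)$. This proves (6).

Let $\mathcal T$ be the set of sequences in which more than a fraction $3\zeta/4$ of the record tokens lie in $A$. Under $p_{\rm good}$ the mean fraction is $\zeta/2$, so Hoeffding's inequality gives $p^\star(\mathcal T)\le2^{-L}+e^{-cm}$.

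For the ideal tokens, the fraction exceeds $7\zeta/8$ except with probability $e^{-cm}$. By (6) and Markov's inequality, the real and ideal tokens differ on a fraction at least $\zeta/8\ge1/24$ with probability at most $O(\beta)+C\varepsilon$. Therefore
$$\hat p(\mathcal T)\ge1-O(\beta)-C\varepsilon-e^{-cm}.$$
Since $\mathrm{TV}(p^\star,\hat p)\ge\hat p(\mathcal T)-p^\star(\mathcal T)$, the proposition follows. ∎
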